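# The price of non-overlapping groups in ANOVA

Claude

*Autonomous unpublished manuscript*

SUMMARY. After an analysis of variance, investigators often want the $K$ levels of a factor sorted into non-overlapping groups, with a bound on how often levels are wrongly separated. This paper determines the cost of such a bound, measured by the largest observed difference that may be left inside a group. A procedure is proposed that randomly rounds a pairwise fusion fit. For normal errors and any additive design with estimable effects, it controls the pairwise false discovery rate at level $\alpha$ in finite samples, whatever the true effects. Its groups are never wider than $2\sqrt{2\log K}+80\alpha^{-1/2}$, in units of a known bound on the standard errors. In the balanced one-way layout with known variance, the first term is asymptotically Tukey's honestly significant difference, and for small $\alpha$ an excess of order $\alpha^{-1/2}$ is shown to be unavoidable as $K\to\infty$. In the same layout, the smallest width compatible with a fixed familywise error rate is shown to have exact order $K/(\log K)^{1/4}$. The orders are sharp, but the constants are not.

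KEY WORDS: ANOVA; False discovery rate; Familywise error rate; Fusion penalty; Grouping; Lower bounds.

## 1. Introduction

Pairwise comparisons in the analysis of variance (ANOVA) come with error guarantees, but the groups that they suggest overlap. Tukey (1949) asked instead for distinct groups, formed as often as the data allow while seldom parting levels that belong together. Many methods followed, including those of Scott and Knott (1974), Cox and Spjøtvoll (1982) and Caliński and Corsten (1985). They are calibrated by tests of homogeneity. Such tests address whether a set of means should be divided, and not whether the division falls in the right place.

Bondell and Reich (2009) brought the problem to multi-factor designs with CAS-ANOVA, which collapses levels by penalizing all of their pairwise differences. They showed that an adaptive version finds the true groups asymptotically, and named the lack of finite-sample error control as a drawback. In their simulation with one replicate, 11.4% of the differences declared by that version were false. Later work has strengthened the recovery theory (Gertheiss and Tutz, 2010; Stokell, Shah, and Tibshirani, 2021; Behdin et al., 2026). These recovery guarantees require unequal effects to be well separated relative to their standard errors.

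Error control is available in other forms. Shao, Bien, and Javanmard (2021) control a false split rate along a given tree. Kline, Rose, and Walters (2024), whose aim is closest to the present one, assign grades that limit the posterior frequency of misordered pairs under an estimated prior. Simultaneous inference can also be turned into ordered groups (Rising, 2023; Lee and Ren, 2026). In a balanced ANOVA this amounts to cutting wherever consecutive means are farther apart than Tukey's honestly significant difference (HSD). That rule is valid for all effects, but a chain of nonsignificant gaps can leave levels that differ by order $K\sqrt{\log K}$ standard errors in one group.

The deposit-feeder data of Bondell and Reich (2009) illustrate the difficulty. Several pairs of species differ by the HSD test at the 95% level, yet the nonsignificant pairs link all six species. It is natural to ask whether this loss belongs to one rule or to every valid rule.

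This paper answers that question for the false discovery rate (FDR) and the familywise error rate (FWER). For the balanced one-way layout with known variance, with $K\to\infty$ at a fixed small $\alpha$, the answer is as follows. The first row is classical.

| Report | Error rate | Largest unresolved difference, in standard errors |
|---|---|---|
| Overlapping groups (HSD) | FWER | $2\sqrt{2\log K}+o(1)$ |
| Best non-overlapping groups | FDR | $2\sqrt{2\log K}+\Theta(\alpha^{-1/2})$ |
| Best non-overlapping groups | FWER | $\Theta\{K/(\log K)^{1/4}\}$ |

Under the FDR, removing the overlap costs an additive amount that does not grow with $K$. Under the FWER, the cost is nearly linear in $K$. The FDR upper bound holds for every $K$, and it covers unbalanced multi-factor designs. No earlier grouping procedure appears to combine finite-sample FDR control with a comparable bound on the width.

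Section 2 introduces the procedure, and §3 covers its computation and tuning. The three theorems are stated in §4, and §5 gives two analytic examples. Proofs are in the appendices.

## 2. Collapsing and Rounding in ANOVA

### 2.1 *Error rates and width*

Consider an additive ANOVA model with independent $N(0,\sigma^2)$ errors. Fix a factor with $K\ge2$ levels whose contrasts are estimable. Let $\mu_i$ be the effects, $X_i$ their least squares estimates, and $\varepsilon_i=X_i-\mu_i$. Let $s$ be a known number such that

$$\operatorname{Var}(\varepsilon_i)\le s^2,\qquad \operatorname{Var}(\varepsilon_i-\varepsilon_j)\le 2s^2\qquad\text{for all } i,j, \tag{1}$$

and choose units so that $s=1$. The correlations are otherwise unrestricted. Unknown variance is treated in §3.2.

The *balanced case* will mean the one-way layout with equal replication and known variance. There the $X_i$ are taken to be the level means, which are independent $N(\mu_i,1)$ with $\mu\in\mathbb R^K$.

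A *grouping rule* assigns an integer grade $G_i$ to each level, possibly using randomization. Levels with the same grade form a group. Let

$$R=\#\{(i,j):G_i>G_j\},\qquad V=\#\{(i,j):G_i>G_j,\ \mu_i\le\mu_j\}.$$

The FDR is $E\{V/\max(R,1)\}$ and the FWER is $P(V>0)$. A rule controls a rate at level $\alpha$ if that rate is at most $\alpha$ for every $\mu$.

As in Williams, Jones, and Tukey (1999), $V$ includes errors of direction. Let $V_0\le V$ count only the separated pairs with $\mu_i=\mu_j$, as in the false selection rate of Bondell and Reich (2009). Upper bounds are proved for $V$ and lower bounds for $V_0$, so every theorem holds under either definition.

A rule has *width* at most $W$ if, with probability one, $|X_i-X_j|\le W$ whenever $G_i=G_j$. Width is the counterpart of a critical difference. In particular, effects that differ by $W+t$, with $t\ge0$, are separated with probability at least $\Phi(t/\sqrt2)$. Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function.

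### 2.2 *The procedure*

Given positive weights $\omega_i$ summing to one and a constant $L>0$, define

$$b=\arg\min_{\beta}\Big\{\frac12\sum_i\omega_i(X_i-\beta_i)^2+\frac L2\sum_{i<j}\omega_i\omega_j|\beta_i-\beta_j|\Big\}. \tag{2}$$

With equal weights in the balanced case, this is CAS-ANOVA. That method separates two levels whenever their fitted values differ, however slightly. The following result shows that the wrongly signed fitted differences have a small total size, even if there are many of them.

PROPOSITION. *For all vectors $X$ and $\mu$, and all weights, the solution of (2) has the following properties.*

*a. $|X_i-b_i|\le L/2$, and $X_i\ge X_j$ implies $b_i\ge b_j$.*

*b. If $X_1\ge\dots\ge X_K$ and $b_T>b_{T+1}$, then $X_i-X_j\ge (L/2)(\omega_{T+1}+\dots+\omega_j)$ whenever $i\le T<j$.*

*c. With $\varepsilon=X-\mu$,*

$$\sum_{(i,j):\,\mu_i\le\mu_j}\omega_i\omega_j(b_i-b_j)_+\le\frac1{2L}\sum_i\omega_i\varepsilon_i^2 .$$

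Part (c) is a Bregman distance estimate of the kind used by Burger and Osher (2004). Random rounding, a standard device for labeling problems (Kleinberg and Tardos, 2002), converts it into a count of errors. Fix $w>0$, draw $U$ uniformly from $(0,1)$, and set

$$G_i=\lfloor b_i/w+U\rfloor. \tag{3}$$

These groups have width at most $L+w$. Also $P(G_i>G_j\mid X)\le(b_i-b_j)_+/w$, so that

$$E\sum_{(i,j):\,G_i>G_j,\ \mu_i\le\mu_j}\omega_i\omega_j\ \le\ \frac1{2Lw}\,E\sum_i\omega_i\varepsilon_i^2. \tag{4}$$

Since the Proposition is deterministic, the weights in (4) may depend on $X$.

With equal weights, (4) reads $E(V)\le K^2/(2Lw)$, which already yields a simple valid rule. Take $L=w=2\alpha^{-1/2}$, and report the groups (3) if $R\ge K^2/8$ and a single group otherwise. This controls the FDR at level $\alpha$ using only $E\varepsilon_i^2\le1$. However, it cannot split off a few outlying levels from many similar ones, so its width is unbounded for large $K$.

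### 2.3 *Choosing the weights*

A cut after the $T$ largest estimates separates $T(K-T)$ pairs, so a false pair costs more when the cut is near either end. To reflect this, let $X_{(1)}\ge\dots\ge X_{(K)}$, let $r_i$ be the rank of $X_i$ in this order, and put

$$\omega_i=F(r_i/K)-F\{(r_i-1)/K\},\qquad F(u)=\frac2\pi\arcsin\sqrt u. \tag{5}$$

For $0<\alpha<1$, set

$$L=56\alpha^{-1/2},\quad w=4\alpha^{-1/2},\quad h=3\alpha^{-1/2},\quad k=\lceil\alpha K/8\rceil,\quad z(r)=\sqrt{2\log(K/r)}.$$

The *rounded fusion* rule has three steps.

1. Compute (2) with the weights (5), and form the grades (3).
2. If $X_{(k)}-X_{(K+1-k)}>L+w$, report these grades.
3. Otherwise, let $T_+$ be the largest $T<k$ such that $X_{(T)}>X_{(k)}+2h+z(T)$. Let $T_-$ be the largest $T<k$ such that $X_{(K+1-T)}<X_{(K+1-k)}-2h-z(T)$. Each is zero if no such $T$ exists. Place all levels except the top $T_+$ and the bottom $T_-$ in one central group. Keep the remaining levels above and below it, grouped by their grades.

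Step 3 is a step-up test in the manner of Benjamini and Hochberg (1995), applied to levels instead of pairs.

## 3. Computation and Tuning

### 3.1 *Computation*

By part (a) of the Proposition, (2) may be minimized over vectors ordered as $X$ is, and on that set the penalty is linear. Hence $b$ is the weighted isotonic regression, in the order of the ranks, of

$$X_i-\frac L2\Big(\sum_{j:\,r_j>r_i}\omega_j-\sum_{j:\,r_j<r_i}\omega_j\Big).$$

For equal weights this reduction appears in Lin et al. (2019). After the least squares fit, the rule needs one sort and one pass of the pool-adjacent-violators algorithm, or $O(K\log K)$ operations.

### 3.2 *Unknown variance and several factors*

The only tuning constant is $\alpha$. If $\sigma$ is unknown, compute $s$ from a level $1-\alpha'$ upper confidence bound based on the residual sum of squares. That bound is independent of $X$. Conditioning on it shows that Theorem 1 below remains true in the estimated units, with FDR at most $\alpha+\alpha'$.

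With several factors, apply the rule to factor $j$ at level $\alpha_j$. The pooled proportion of false separations is at most the sum of the separate proportions. The pooled FDR is therefore at most $\sum_j\alpha_j$, plus $\alpha'$ if $\sigma$ is estimated.

## 4. Error Control and the Optimal Width

THEOREM 1. *Let $\varepsilon$ be a centered normal vector satisfying (1) with $s=1$. Let $K\ge2$, $0<\alpha<1$ and $D=80\alpha^{-1/2}$. The rounded fusion rule has the following properties.*

*a. Its FDR is at most $\alpha$ for every $\mu$.*

*b. Its width is at most $2\sqrt{2\log K}+D$.*

*c. For every data set and every $t\ge0$,*

$$\#\{i<j:\ G_i=G_j,\ |X_i-X_j|>t+D\}\ \le\ \binom K2\,2\Phi(-t/\sqrt2).$$

The right side of (c) is the expected number of differences above $t$ in a balanced experiment with no effects. Thus, apart from the margin $D$, what remains inside the groups is no more than noise would produce.

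Part (c) also compares the rule with the Benjamini–Hochberg procedure on each data set. Suppose that procedure, run at level $\alpha$ on all pairs in the balanced case, makes $R_{BH}\ge1$ rejections. At its critical difference $\hat t$, the right side of (c) equals $\alpha R_{BH}$. So at most $\alpha R_{BH}$ of the pairs that differ by more than $\hat t+D$ are left together.

The oracle property is retained if the level decreases slowly. Let $K$ and the effects be fixed in their original units, and let $s\to0$ and $\alpha\to0$ with $s^2/\alpha\to0$. Then $P(V>0)\le\alpha\binom K2\to0$, while the width in the original units tends to zero. Hence the true groups are found with probability tending to one.

The margin in Theorem 1 is polynomial in $1/\alpha$, whereas normal critical values grow only as $\sqrt{\log(1/\alpha)}$. The next result shows that this cannot be avoided when there are many levels. In the balanced case, let $W_{FDR}(K,\alpha)$ and $W_{FWER}(K,\alpha)$ be the infimum of the width over all rules, randomized or not, that control the stated rate at level $\alpha$.

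THEOREM 2. *Consider the balanced case with $\alpha$ fixed.*

*a. Fix an integer $M\ge2$, and draw the $\mu_i$ independently and uniformly from $\{2.5g: g=1,\dots,M\}$. Every sequence of rules controlling the FDR at level $\alpha$ satisfies*

$$\limsup_{K\to\infty}P(R>0)\le\alpha M^2/0.65 .$$

*b. If $\alpha\le0.16$, then*

$$\liminf_{K\to\infty}\big\{W_{FDR}(K,\alpha)-2\sqrt{2\log K}\big\}\ge2\alpha^{-1/2}-5 .$$

Under familywise control, no additive bound of this kind is possible.

THEOREM 3. *In the balanced case, for each $0<\alpha<1$ there are positive constants $c_\alpha$ and $C_\alpha$ such that, for all sufficiently large $K$,*

$$c_\alpha\frac K{(\log K)^{1/4}}\le W_{FWER}(K,\alpha)\le C_\alpha\frac K{(\log K)^{1/4}} .$$

The upper bound is attained by drawing cut points at random, with a strong preference for places where a kernel estimate of the density of the $X_i$ is low. The rule has the form of the exponential mechanism of McSherry and Talwar (2007). It improves on cutting at significant gaps by a factor of order $(\log K)^{3/4}$.

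These results translate directly into sample sizes. Suppose that no group may span more than $\Delta$ in the original units, with $\alpha$ small and $K$ large. Then FDR control takes order $(\sigma/\Delta)^2(\log K+1/\alpha)$ replicates per level. FWER control at a fixed $\alpha$ takes order $(\sigma/\Delta)^2K^2/\sqrt{\log K}$.

## 5. Examples

### 5.1 *A significant factor that cannot be divided*

Take $M=4$ in Theorem 2(a), so that the effects take four values spaced 2.5 standard errors apart. As $K$ grows, the overall test for the factor rejects with probability tending to one. Yet every rule controlling the FDR at 0.01 reports a single group with limiting probability at least $3/4$.

Now take $M=2$. Any rule that divides the levels whenever a consistent overall test rejects has $P(R>0)\to1$, so it cannot control the FDR at any level below 0.16. Selecting a factor and dividing its levels are therefore different decisions once an error rate is imposed. A single reported group is not evidence that the factor has no effect.

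### 5.2 *A poorly replicated level*

The unit $s$ in Theorem 1 is governed by the least precise level. It cannot in general be replaced by each pair's own standard error. Take three independent estimates with standard errors $\delta^2,\delta^2,1$. Let $\mu_1=0$, $\mu_2=\delta$, and let $\mu_3$ be either $0$ or $\delta$.

Suppose a rule separates every pair whose difference exceeds a fixed multiple of its own standard error. As $\delta\to0$, it separates levels 1 and 2 with probability tending to one, while the two possible distributions of the data merge in total variation. For any partition separating levels 1 and 2, the two corresponding values of $V_0/R$ sum to at least $1/2$. Hence one of the two FDRs is at least $1/4-o(1)$.

## 6. Discussion

This paper has shown that non-overlapping groups can be reported with finite-sample FDR control, with no separation condition on the effects. In the balanced case with many levels, it has also found the order of the necessary loss of resolution under both the FDR and the FWER. The lower bounds apply to every grouping method, including CAS-ANOVA under any tuning.

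The results have limitations. The constant 80 in Theorem 1 is conservative, and the rule as calibrated will seldom divide the levels of a small experiment. The gap between that constant and the constant 2 in Theorem 2 remains open. Theorems 2 and 3 are asymptotic in $K$. For fixed $K$ and very small $\alpha$, cutting at significant gaps gives narrower groups than Theorem 1 guarantees. Finally, both rules that attain the optimal orders are randomized, and it is not shown here that deterministic rules can match them.

## Appendix A

*Proof of the Proposition.*

Replace $|t|$ in (2) by $f(t)=(t^2+\eta^2)^{1/2}$. The minimizer then satisfies

$$X_i=b_i+\frac L2\sum_j\omega_jf'(b_i-b_j).$$

The function $t\mapsto t+(L/2)\sum_j\omega_jf'(t-b_j)$ is strictly increasing. So $X_i\ge X_j$ implies $b_i\ge b_j$ and $f'(b_i-b_j)\ge0$. All these quantities are bounded. Letting $\eta\to0$ along a subsequence gives a vector $b$ and an antisymmetric matrix $\tau$ with

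$$X_i=b_i+\frac L2 g_i,\qquad g_i=\sum_j\omega_j\tau_{ij},\qquad|\tau_{ij}|\le1,\qquad\tau_{ij}(b_i-b_j)=|b_i-b_j|. \tag{6}$$

Moreover, $b_i\ge b_j$ and $\tau_{ij}\ge0$ whenever $X_i\ge X_j$. Conditions (6) are the subgradient conditions for (2), so $b$ is its unique solution. This proves (a).

For (b), let $\omega_S$, $\omega_B$ and $\omega_C$ be the total weights of $S=\{1,\dots,T\}$, $B=\{T+1,\dots,j\}$ and the remaining set $C$. For $i\in S$, (6) gives

$$X_i\ge b_T+(L/2)(\omega_B+\omega_C-\omega_S).$$

Now take the weighted average of (6) over $B$. The terms within $B$ cancel by antisymmetry, and $X_j$ is the smallest estimate in $B$. Hence

$$X_j\le b_{T+1}+(L/2)(\omega_C-\omega_S).$$

Subtracting proves (b).

For (c), write $\langle u,v\rangle=\sum_i\omega_iu_iv_i$ and $J(\beta)=\sum_{i<j}\omega_i\omega_j|\beta_i-\beta_j|$. For every $\beta$,

$$\langle g,\beta\rangle=\sum_{i<j}\omega_i\omega_j\tau_{ij}(\beta_i-\beta_j)\le J(\beta),$$

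with equality at $\beta=b$. Let $b^0,g^0,\tau^0$ be the quantities (6) obtained from $\mu$ in place of $X$, with the same weights. Then

$$J(b)-\langle g^0,b\rangle=\sum_{(i,j):\,b_i>b_j}\omega_i\omega_j(1-\tau^0_{ij})(b_i-b_j).$$

Each term is nonnegative, and $\tau^0_{ij}\le0$ when $\mu_i\le\mu_j$. So this quantity bounds the left side of (c).

Put $d=(L/2)(g-g^0)$, so that $b-b^0=\varepsilon-d$. Since $\langle g,b^0\rangle\le J(b^0)=\langle g^0,b^0\rangle$,

$$J(b)-\langle g^0,b\rangle=\langle g-g^0,b\rangle\le\langle g-g^0,b-b^0\rangle=\frac2L\langle d,\varepsilon-d\rangle\le\frac{\langle\varepsilon,\varepsilon\rangle}{2L}.\qquad\square$$

*Proof of Theorem 1a.*

Call an ordered pair *false* if it is counted in $V$. Let $\rho_i=\#\{j:\mu_j\ge\mu_i\}$, and note that $k\le K/2$. The weights (5) are symmetric under reversal of the ranks. Thus each argument about the top of the ordering has a mirror image at the bottom.

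First suppose that the rule stops at Step 2. Call $T$ a *boundary* if ranks $T$ and $T+1$ have different grades. Every boundary gives $R\ge T(K-T)$. Ranks $k$ and $K+1-k$ have different grades, so

$$R\ge k(K-k)\ge\alpha K^2/16. \tag{7}$$

Call a false pair $(i,j)$ *distant* if some boundary $T$ has $r_i\le T$ and $r_j>4T$, or if the mirror image of this holds. Otherwise call it *close*.

*Close pairs.* For a close pair, take a boundary with $r_i\le T<r_j$. By symmetry assume $T\le K/2$. Then $R\ge KT/2$ and $r_j\le4T$. Since $F'(u)\ge1/(\pi\sqrt u)$,

$$\omega_i\omega_j\ge\frac1{\pi^2K\sqrt{r_ir_j}}\ge\frac1{2\pi^2KT}\ge\frac1{4\pi^2R}.$$

By (4), close pairs contribute at most $2\pi^2(Lw)^{-1}E\sum_i\omega_i\varepsilon_i^2$ to the FDR. Two applications of Jensen's inequality give

$$\frac14\sum_i\omega_i\varepsilon_i^2\le\sum_i\omega_i\log(K\omega_i)+\log\Big(\frac1K\sum_ie^{\varepsilon_i^2/4}\Big),$$

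$$\sum_i\omega_i\log(K\omega_i)\le\int_0^1F'\log F'=\log(4/\pi).$$

As $Ee^{\varepsilon_i^2/4}\le\sqrt2$, it follows that $E\sum_i\omega_i\varepsilon_i^2\le4\log(4\sqrt2/\pi)<2.36$. Close pairs therefore contribute less than $0.21\alpha$.

*Distant pairs.* Let $(i,j)$ be false, with $r_i\le T$ and $r_j>4T$ for a boundary $T$. By part (b) of the Proposition,

$$\varepsilon_i-\varepsilon_j\ge X_i-X_j\ge\frac L2\{F(r_j/K)-F(T/K)\}\ge\frac L{2\pi}\sqrt{r_j/K}. \tag{8}$$

Call such a $j$ a *partner* of $i$, and define

$$N_i=\#\Big\{j:\ \mu_j\ge\mu_i,\ \ \varepsilon_i-\varepsilon_j\ge\frac L{2\pi}\sqrt{\frac{\rho_i}{2K}}\Big\}.$$

Level $i$ has at most $2N_i$ partners. Indeed, by (8) each partner with $r_j\ge\rho_i/2$ is counted in $N_i$. If some partner has a smaller rank, then every $j$ with $\mu_j\ge\mu_i$ and $r_j\ge\rho_i/2$ is also a partner. In that case $N_i\ge\rho_i/2$, while there are at most $\rho_i$ partners in all.

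By (1), $P(\varepsilon_i-\varepsilon_j\ge t)\le\frac12e^{-t^2/4}$ for $t>0$. Hence $E(2N_i)\le\rho_ie^{-a\rho_i}$, where $a=L^2/(32\pi^2K)$. The $l$th smallest of the $\rho_i$ is at least $l$, so

$$\sum_i\rho_ie^{-a\rho_i}\le\int_0^\infty\sup_{y\ge x}\,ye^{-ay}\,dx=\frac3{ea^2}.$$

Adding the mirror image and using (7), distant pairs contribute at most

$$\frac{96(32\pi^2)^2}{e\,\alpha L^4}<0.36\alpha .$$

*Step 3.* Now suppose that the rule reaches Step 3. Since $2(k-1)\le\alpha K/4$, the central group has at least $3K/4$ levels. Thus $R\ge(3K/4)(T_++T_-)$. In every false pair $(i,j)$, either $i$ is among the top $T_+$ levels or $j$ is among the bottom $T_-$.

Let $\mu^*$ be the $2k$th largest effect. A level with $\mu_i>\mu^*$ is the first member of at most $\rho_i-1\le2k-2\le\alpha K/4$ false pairs. Let $B_+$ count the top $T_+$ levels with $\mu_i\le\mu^*$, and let $B_-$ be its mirror image. With $0/0=0$,

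$$\frac VR\le\frac\alpha3+\frac43\Big(\frac{B_+}{T_+}+\frac{B_-}{T_-}\Big).$$

If $X_{(k)}<\mu^*-h$, then more than half of the $2k$ levels with the largest effects have $\varepsilon_i<-h$. By Markov's inequality this has probability at most $2\Phi(-h)$. Otherwise, each level counted in $B_+$ has $\varepsilon_i>h+z(T_+)$, and so

$$\frac{B_+}{T_+}\le\frac1K\sum_ie^{(\varepsilon_i-h)^2/2}\,1(\varepsilon_i>h).$$

The right side has expectation at most $\int_h^\infty e^{(x-h)^2/2}\phi(x)\,dx=\phi(h)/h$. Therefore

$$E(B_+/T_+)\le3\phi(h)/h\le\phi(3)\,\alpha<0.005\alpha,$$

and Step 3 contributes less than $0.35\alpha$. The three contributions sum to less than $\alpha$. $\square$

*Proof of Theorem 1b and 1c.*

Every group other than the central group of Step 3 has width at most $L+w<D$. Consider two levels in the central group. Let the larger have rank $r$ from the top and the smaller have rank $r'$ from the bottom. By the maximality of $T_+$ and $T_-$, their difference is at most

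$$L+w+4h+z(r)+z(r')\le72\alpha^{-1/2}+2\sqrt{\log\{K^2/(rr')\}}.$$

This proves (b).

For $u\ge0$, the difference can exceed $72\alpha^{-1/2}+u$ only if $rr'<K^2e^{-u^2/4}$. The number of such pairs $(r,r')$ is at most the area of the corresponding region of $[0,K]^2$, which is $K^2(1+u^2/4)e^{-u^2/4}$.

Take $u=v+4$ with $v=t+\sqrt2$, so that $72\alpha^{-1/2}+u\le t+D$. Since $1+u^2/4\le e^{u/2}$, the count is at most $K^2e^{-2}e^{-v^2/4}$. On the other hand, $\Phi(-y)\ge\phi(y+1)$ for $y\ge0$, so

$$\binom K2\,2\Phi(-t/\sqrt2)\ge\frac{K^2}{2\sqrt{2\pi}}\,e^{-v^2/4}.$$

Since $e^{-2}<1/(2\sqrt{2\pi})$, (c) follows. $\square$

*Proof of Theorem 2.*

Given $X$, the effects are independent. Write $p_{ig}=P(\mu_i=2.5g\mid X_i)$ and $n_g=\sum_ip_{ig}$. By the law of large numbers, $n_g/K\to1/M$ in probability. For $g<M$, also in probability,

$$O_g=\sum_i\min\Big(\frac{p_{ig}}{n_g},\frac{p_{i,g+1}}{n_{g+1}}\Big)\to\int\min\{\phi(x),\phi(x-2.5)\}\,dx=2\Phi(-1.25)>0.21 .$$

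Let $\mathcal E$ be the event that all $n_g\ge0.99K/M$ and all $O_g\ge0.21$. Then $P(\mathcal E)\to1$.

For a set $A$ of levels, put $t_g=\sum_{i\in A}p_{ig}/n_g$. The posterior expected number of equal pairs between $A$ and $A^c$ is $v(A)=\sum_gn_g^2t_g(1-t_g)$. It will be shown that on $\mathcal E$,

$$v(A)\ge0.65\,|A|\,|A^c|/M^2\qquad\text{for every }A. \tag{9}$$

If all $t_g\le1/2$, then $v(A)\ge\frac12|A|\min_gn_g\ge0.495K|A|/M$. This gives (9) because $M\ge2$. The case in which all $t_g\ge1/2$ is symmetric.

Otherwise there are adjacent indices $g,g'$ with $t_g\le1/2\le t_{g'}$. The numbers $x=t_g$ and $y=1-t_{g'}$ lie in $[0,1/2]$, and $x+y\ge O_{\min(g,g')}\ge0.21$. Hence $x(1-x)+y(1-y)\ge0.21\times0.79$, so that $v(A)\ge0.1625K^2/M^2$. Since $|A||A^c|\le K^2/4$, (9) follows.

Given any partition, place each of its groups in $A$ or $A^c$ by the toss of a fair coin. Each separated pair is then cut with probability $1/2$. Averaging (9) shows that, on $\mathcal E$, the posterior mean of $V_0$ is at least $0.65R/M^2$. A rule that controls the FDR for every $\mu$ also does so on average over $\mu$. Therefore

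$$\alpha\ge0.65M^{-2}P(R>0,\ \mathcal E),$$

which proves (a).

For (b), take $M=\lfloor0.8\alpha^{-1/2}\rfloor\ge2$. By (a), all levels form one group with probability at least $1/65-o(1)$. The maximum of $n$ independent standard normal variables is $\sqrt{2\log n}+o_p(1)$, and each value of the effects is taken by about $K/M$ levels. So the range of the $X_i$ is

$$2.5(M-1)+2\sqrt{2\log K}+o_p(1).$$

When there is one group, this range cannot exceed the width. Finally, $2.5(M-1)\ge2\alpha^{-1/2}-5$. $\square$

## Appendix B

*Proof of Theorem 3, lower bound.*

The proof is a switching argument of the kind used in combinatorial enumeration. Let $m=2\lceil\sqrt{2\log K}\,\rceil$ and $\delta=m^{-1/2}$. A *chain* consists of $n$ sites with means $\delta,2\delta,\dots,n\delta$, where $2m<n\le K$. Each site has a first and a second slot, and $2n$ levels are assigned to the slots uniformly at random.

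Suppose these levels are colored with two colors on the basis of their estimates. A site is *split* if its two occupants differ in color. The coloring *succeeds* if both colors are used and no site is split. It will first be shown that, for an absolute constant $\eta>0$ and all large $K$, every coloring method succeeds with probability at most $1-\eta$.

Let $Y_j$ be the estimate of the level in the first slot of site $j$, and let $e_j=Y_j-j\delta$. Call site $j$ *typical* if $|e_j|\le1/\delta$. Call the assignment *regular* if the first $m$ and last $m$ sites are typical, and at least half of every $m$ consecutive sites are typical. The $e_j$ are independent standard normal variables, so regularity fails with probability at most

$$2me^{-m/2}+n2^me^{-m^2/4}\to0 .$$

Condition on the estimates and the coloring, so that only the assignment is random. Exchanging the occupants of the first slots of sites $j<j'$ multiplies the posterior probability of an assignment by

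$$\exp\{-(j'-j)\delta\,(Y_{j'}-Y_j)\}. \tag{10}$$

Given a regular assignment for which the coloring succeeds, let $j$ be the first site whose color differs from that of site $j+1$. Modify the assignment as follows, moving the occupants of first slots only.

1. If $e_{j+1}>2/\delta$, exchange site $j+1$ with a uniformly chosen typical site among $j+2,\dots,j+1+m$.
2. If $e_j<-2/\delta$, exchange site $j$ with a uniformly chosen typical site among $j-m,\dots,j-1$.
3. If no site has yet been split, exchange sites $j$ and $j+1$.

Regularity ensures that the required sites exist and that each random choice has at least $m/2$ options.

Since $m\delta=1/\delta$, the site chosen in move 1 holds a value at most $(j+1)\delta+2/\delta$, which is less than $Y_{j+1}$. So the factor (10) is at least one, and the same holds for move 2. After these two moves, $Y_{j+1}-Y_j\le\delta+4/\delta$. The factor for move 3 is therefore at least $e^{-5}$.

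The resulting assignment has between one and four split sites, and $j$ or $j+1$ is among them. Given the result, there are thus at most eight possibilities for $j$, and two for whether move 3 was made. Each of moves 1 and 2 was either skipped or made with one of $m$ sites, each chosen with probability at most $2/m$. These choices determine the original assignment. Hence the transition probabilities into any one result sum to at most $8\cdot2\cdot3^2=144$.

Summing over assignments, and then averaging over the data, gives

$$P(\text{success, regular})\le144e^5\,P(\text{failure}).$$

The claim follows with $\eta=1/(2+144e^5)$.

Now choose $N$ with $(1-\eta)^N<(1-\alpha)/2$. Use $N$ disjoint sets of levels to form independent chains with $n=\lfloor K/(2N)\rfloor$ sites each. Give any remaining levels mean zero. The assignments are independent given $X$, so the largest posterior probability of success in all chains is the product of the separate largest probabilities. These factors are independent, and each has mean at most $1-\eta$. Hence no method succeeds in all chains with probability above $(1-\eta)^N$.

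Suppose a grouping rule has width less than $n\delta/2$. With probability tending to one, the observed range of every chain exceeds that width, so every chain meets at least two groups. In each chain, color the levels according to whether they share a group with its lowest-numbered level. If also $V_0=0$, these colorings all succeed. Thus, averaged over $\mu$,

$$P(V_0=0)\le(1-\alpha)/2+o(1).$$

For large $K$ the rule therefore fails to control the FWER at some $\mu$. Consequently $W_{FWER}(K,\alpha)\ge n\delta/2\ge c_\alpha K/(\log K)^{1/4}$. $\square$

*Proof of Theorem 3, upper bound.*

Let $K$ be large, and set

$$\ell=(\log K)^{1/4},\qquad\psi(y)=\ell^2e^{-|y|/\ell},\qquad C_0=5120/\alpha,\qquad B=C_0K/\ell .$$

Tile the real line by fixed intervals of length $B$. In each interval $I$, draw a cut point with density

$$Z_I^{-1}\exp\Big\{-\sum_i\psi(X_i-x)\Big\},\qquad x\in I,$$

where $Z_I$ is the normalizing constant. Levels between consecutive cuts form a group, so the width is at most $2B$. Call a cut *wrong* if it lies between $X_i$ and $\mu_i$ for some $i$. If no cut is wrong, then $V=0$.

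*A single level.* Define

$$u(a)=-\log\int\phi(y-a)e^{-\psi(y)}\,dy>0 .$$

Under $P_a$, let $Y$ have density $\phi(y-a)e^{u(a)-\psi(y)}$, and put $p(a)=P_a(aY<0)$. The key inequality is

$$p(a)\le288\,u(a)/\ell^4-32\,u''(a)/\ell^2\qquad(a\ne0). \tag{11}$$

To prove it, note that Jensen's inequality gives

$$E_a\psi(Y)\le u(a)\le\int\phi(y-a)\psi(y)\,dy .$$

Also $|\psi'|=\psi/\ell$, and the distributional second derivative of $\psi$ is $\psi/\ell^2$ minus a positive mass at zero. Differentiating the convolution therefore gives $u'(a)=E_a\psi'(Y)$ and $u''(a)\le E_a\psi(Y)/\ell^2-\operatorname{Var}_a\psi'(Y)$. Hence

$$\int u\le2\ell^3,\qquad|u'|\le u/\ell,\qquad u''\le u/\ell^2. \tag{12}$$

Next, $e^{-u(0)}\le e^{-\ell^2/2}+e^{-\ell^2/e}\le e^{-\ell^2/3}$ for large $\ell$. By (12), it follows that $u(a)\ge\psi(a)/3$.

Given $|Y|=y$, the probability that $aY<0$ is $1/(1+e^{2|a|y})$, which decreases in $y$. The factor $e^{-\psi(y)}$ increases in $|y|$, so it makes $|Y|$ stochastically larger than under $N(a,1)$. Thus $p(a)\le\Phi(-|a|)$.

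If $|a|>\ell$, then for large $\ell$,

$$p(a)\le e^{-a^2/2}\le\psi(a)/(3\ell^4)\le u(a)/\ell^4,$$

and (11) follows from the last inequality in (12).

If $|a|\le\ell$, assume by symmetry that $a>0$. The density of $Y$ increases on $(0,\ell/2)$, because its logarithmic derivative there is $a-y+\ell e^{-y/\ell}>0$. So $E_a(Y\mid Y>0)\ge\ell/4$. The laws $P_a$ form an exponential family, and conditioning on the sign of $Y$ gives

$$1-u''(a)=\operatorname{Var}_a(Y)\ge p(a)\{1-p(a)\}\ell^2/16\ge p(a)\ell^2/32 .$$

Here $u(a)\ge\ell^2/(3e)$, so $1\le9u(a)/\ell^2$. This proves (11).

*The normalizing constants.* Let $H(x)=\sum_iu(\mu_i-x)$, and let $\bar H_I$ be its average over $I$. By (12), $|H'|\le H/\ell$ and

$$\sum_I\bar H_I\le2K\ell^3/B=2\ell^4/C_0\le\tfrac14\log K. \tag{13}$$

By independence and Jensen's inequality,

$$\zeta_I=EZ_I=\int_Ie^{-H}\ge Be^{-\bar H_I}\ge BK^{-1/4}.$$

For each $i$,

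$$\sum_I|\partial Z_I/\partial X_i|\le\int|\psi'|e^{-\psi}\le2 .$$

The Gaussian Poincaré inequality states that $\operatorname{Var}f(X)\le E\|\nabla f(X)\|^2$ for continuously differentiable $f$ and $X\sim N(\mu,I_K)$ (Boucheron, Lugosi, and Massart, 2013, Theorem 3.20). It gives $\sum_I\operatorname{Var}Z_I\le4K$. By Chebyshev's inequality,

$$P(Z_I<\zeta_I/2\text{ for some }I)\le16K^{3/2}/B^2\to0. \tag{14}$$

*Wrong cuts.* Let $\pi_I$ be the probability that the cut in $I$ is wrong and $Z_I\ge\zeta_I/2$. A union bound over the levels, independence, and (11) give

$$\pi_I\le\frac2{\zeta_I}\int_Ie^{-H(x)}\sum_ip(\mu_i-x)\,dx\le\frac2{\zeta_I}\int_Ie^{-H}\Big(\frac{288H}{\ell^4}-\frac{32H''}{\ell^2}\Big). \tag{15}$$

Under the uniform distribution on $I$, the covariance of $H$ and $e^{-H}$ is nonpositive. So $\int_IHe^{-H}\le\bar H_I\zeta_I$. Integration by parts gives

$$-\int_IH''e^{-H}=-\big[H'e^{-H}\big]_{\partial I}-\int_I(H')^2e^{-H}\le\frac1\ell\sum_{x\in\partial I}H(x)e^{-H(x)}.$$

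The last expression is at most $11\bar H_I\zeta_I/\ell^2$, as is seen in two cases.

- If $\bar H_I>1$, the expression is at most $2/\ell$, while $\zeta_I\ge BK^{-1/4}\ge\ell$.
- If $\bar H_I\le1$, then $\zeta_I\ge B/e$. Also $|H'|\le H/\ell$ and $B\ge\ell$ imply $H(x)\le2B\bar H_I/\ell$ at each endpoint. The bound follows since $4e<11$.

Substituting in (15) gives $\pi_I\le1280\bar H_I/\ell^4$. By (13), $\sum_I\pi_I\le2560/C_0=\alpha/2$. Together with (14), this shows that the FWER is at most $\alpha$ for large $K$, uniformly in $\mu$. $\square$
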